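# Identification of Nonlinear Composite Systems Under Small or Absent Measurement Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regression estimates of a nonlinearity in a composite dynamic system treat the effect of past inputs as noise, so their rate of convergence does not improve when the measurements are exact. This paper determines how much of this system noise can be removed. The input is iid with an unknown density bounded above and below on an interval. All nonlinearities satisfy Lipschitz conditions with known exponents not exceeding one, and the characteristic is recovered pointwise, up to an additive constant. The proposed algorithm combines matching of observations, recursive least squares and Haar multiresolution analysis. Its error is bounded for every known, nonincreasing, square summable envelope of the dynamics. For envelopes which decay fast or follow a slow power law, the minimax absolute error is found jointly in the sample size and the level of measurement noise, zero included. The bounds agree up to constants except in two specified cases, where they agree up to a power of the logarithm. The optimal rate depends on the decay of the memory and on the smoothness of the nuisance nonlinearities.**

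***Index Terms*—Composite nonlinear systems, Haar multiresolution, minimax rate, noise-free identification, recursive least squares, system noise.**

## I. Introduction

Block-oriented models describe a nonlinear system as a connection of static nonlinearities and linear dynamic elements. When the input is white, one of the nonlinearities can often be written as a regression function and recovered without any parametric assumption. We refer to [8] for an account of this approach and to [9], [14] for algorithms based on wavelets.

Pawlak and Hasiewicz [14] observed that cascade, parallel and several other connections share the form
$$Y_t=\mu(X_t)+\xi_t+\varepsilon_t,\qquad \xi_t=\sum_{j\ge1}s_j\lambda_j(X_{t-j}). \tag{1.1}$$
Here $\varepsilon_t$ is the measurement noise, of variance $\sigma^2$, and $\xi_t$ is called the system noise. From $n$ observations, their Haar estimate of $\mu(x)$ at resolution $2^{-m}$ has variance of order $2^m(\operatorname{var}\xi_t+\sigma^2)/n$. For Lipschitz exponent one this gives the rate $n^{-1/3}$, which agrees with Stone's bound [17] for noisy regression.

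The two noises are, however, of a different nature, since $\xi_t$ is a function of the input signal. Stone's bound says nothing when $\sigma=0$. This raises the question of whether the system noise really limits the accuracy of identification, and by how much.

Several lines of work bear on this question. For memoryless systems, exact data at random points are studied in [2], [11], and [5] gives the optimal error on a grid as a function of both $n$ and $\sigma$. For additive regression with independent observations and fixed $\sigma>0$, sufficiently smooth nuisance components do not affect the first-order error [10]. The closest result known to us is due to Wahl [19, Theorem 3], whose bound multiplies the approximation error of the nuisance part by a ratio of dimension to sample size. For independent observations of finitely many independent covariates, this leads, up to logarithms, to an integrated-error upper bound with the exponent in the first line of (8.1) below. It gives no lower bound and does not cover lagged inputs. As we shall see, that exponent is not always optimal.

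In this paper we find the minimax error of recovering $\mu(x)-\mu(0)$ in (1.1), under Assumptions 1–4 of Section III and the decay conditions of Section VIII. A logarithmic gap remains in two cases. For Lipschitz exponent one and $\sigma=0$, the following optimal rates, all free of logarithms, replace $n^{-1/3}$.

| System | Optimal rate |
|---|---|
| Cascade system with exponentially decaying dynamics | $n^{-1}$ |
| Parallel system with impulse response bounded by $j^{-a}$, $1/2<a<3/2$ | $n^{-2a/3}$ |
| Nuisance nonlinearities of exponent $\beta\le 1$ at lags 1 and 2 | $n^{-(2\beta+1)/3}$ |
| One nuisance nonlinearity of exponent $\beta\in(1/2,1)$ at lag 1 | $n^{-2\beta/(\beta+1)}$ |

The last rate is strictly faster than the one above it. It is attained from a vanishing fraction of the outputs, namely pairs whose delayed inputs nearly coincide.

Some ingredients are borrowed. Differencing out a nuisance function is classical [20], and unusually close pairs are used for variance estimation in [6], [15], [16]. We use an identity for recursive least squares from [1], [21], together with determinant bounds of a kind familiar from [13]. Corrections computed from the past alone, which preserve a martingale structure, appear in [4]. Our analysis needs neither mixing conditions nor a lower bound on the eigenvalues of a design matrix. This is what permits infinite memory without a logarithmic loss.

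## II. The Haar System and Lipschitz Classes

Let $\psi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$ and $\psi_{li}(y)=2^{l/2}\psi(2^ly-i)$ for $l\ge0$, $0\le i<2^l$. Let $A_l(y)$ be the dyadic interval of length $2^{-l}$ containing $y$. For $0<b\le1$, the class $\mathrm{Lip}(b)$ consists of the functions on $[0,1)$ with $|g(y)-g(y')|\le|y-y'|^b$. Put
$$\omega_b(u)=\min\{u,\,u^{1/(2b+1)}\},\qquad u\ge0,$$
and note that
$$\omega_b(u/A)\le A^{-1/3}\omega_b(u)\qquad\text{for }A\ge1. \tag{2.1}$$

Given $s\ge0$, $\tau>0$ and an integer $N\ge1$, let $u=Ns^2/\tau$. Define $\Phi(y)$ as the vector with entries
$$s\,\tau^{-1/2}\,2^{-l(b+1/2)}\psi_{li}(y),\qquad 2^{l(2b+1)}\le u,\quad 0\le i<2^l. \tag{2.2}$$
The vector is empty if $u<1$. The following lemma shows that $\omega_b(u)$ controls both the complexity of $\Phi$ and its approximation error.

*Lemma 1:* (i) For any collection of at most $N$ points $y_t\in[0,1)$,
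$$\sum_{\phi}\log\Big(1+\sum_t\phi^2(y_t)\Big)\le9\,\omega_b(u),$$
where $\phi$ runs over the entries of $\Phi$.

(ii) If $g\in\mathrm{Lip}(b)$, then $sg=\mathrm{const}+w^T\Phi+r$, where
$$\|w\|^2\le2\tau\omega_b(u),\qquad N\sup_y r^2(y)\le\tau\omega_b(u).$$

Proofs of the lemmas are collected in the Appendix.

## III. Nonlinear Composite Systems and the Identification Error

We observe $(X_t,Y_t)$, $1\le t\le n$, generated by (1.1). The following assumptions are used throughout.

*Assumption 1:* The inputs $X_t$, $t\in\mathbb Z$, are iid with an unknown density $f$ on $[0,1)$. It satisfies $\eta\le f\le M$, where $0<\eta\le1\le M$.

*Assumption 2:* The envelope $s_1\ge s_2\ge\dots\ge0$ satisfies $s_1>0$ and $\sum s_j^2<\infty$. The functions $\lambda_j$ are unknown, with $E\lambda_j(X_0)=0$ and
$$\lambda_1\in\mathrm{Lip}(\beta_1),\qquad \lambda_j\in\mathrm{Lip}(\beta_2)\ \ (j\ge2),\qquad 0<\beta_1\le\beta_2\le1.$$

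*Assumption 3:* $\mu\in\mathrm{Lip}(\alpha)$, where $0<\alpha\le1$.

*Assumption 4:* The $\varepsilon_t$ are iid and independent of the input, with $E\varepsilon_t=0$ and $E\varepsilon_t^2\le\sigma^2$, where $0\le\sigma\le1$.

In comparison with [14], we add smoothness of the nuisance functions, bounded support and independence of the measurement errors. On the other hand, $f$ need not be smooth and $\{s_j\}$ need not be summable. The first lag may be rougher than the others, which allows us to see the effect of a single rough element.

A nonlinear block is in general identifiable only up to a constant. We therefore fix $x\in(0,1)$ and estimate $\theta(x)=\mu(x)-\mu(0)$, the normalization suggested in [14]. The minimax error is
$$R_n=\inf_{\hat\theta}\ \sup E|\hat\theta(x)-\theta(x)|,$$
where the supremum is over all $f$, $\mu$, $\{\lambda_j\}$ and noise distributions satisfying Assumptions 1–4. An estimate may use $\eta,M,\alpha,\beta_1,\beta_2,\{s_j\}$ and $\sigma$.

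We write
$$\gamma=\frac{\alpha}{2\alpha+1}.$$
The positive constants $c,C$ may depend on $x$ and on the parameters of the class, but never on $n$, $\sigma$ or the tuning parameter $k$ introduced below. In particular, $\sigma$ may vary with $n$.

## IV. Examples of Block-Oriented Models

In each example $\theta\in\mathrm{Lip}(\alpha)$ and $\theta(0)=0$.

*Example 1 (Cascade System):* Let
$$Y_t=\theta(X_t)+\sum_{j\ge1}g_j\theta(X_{t-j})+\varepsilon_t,$$
where $|g_j|\le s_j$ and $\sum s_j<\infty$. After centering the terms of the sum, Assumption 2 holds with $\beta_1=\beta_2=\alpha$.

*Example 2 (Parallel System):* Let
$$Y_t=\theta(X_t)+\sum_{j\ge1}g_j(X_{t-j}-EX_0)+\varepsilon_t,$$
where $|g_j|\le s_j$. Here $\beta_1=\beta_2=1$.

*Example 3 (Two Nonlinearities):* Let
$$Y_t=\theta(X_t)+\theta_0(X_{t-1})+\varepsilon_t,\qquad\theta_0\in\mathrm{Lip}(\beta_1).$$
This structure is used in the last simulation of [14]. It coincides with our whole class for $s_1=1$, $s_2=0$.

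## V. Identification Algorithm

The algorithm depends on an integer $1\le k\le n$, which sets the order of the number of outputs used. Let $\mathcal J=\{0,2,3,\dots\}$, $s_0=1$, $b_0=\alpha$, and $b_j=\beta_2$ for $j\ge2$. Define $\tau_k$ and $v_k$ by
$$\sum_{j\in\mathcal J}\omega_{b_j}(ks_j^2/\tau_k)=k,\qquad v_k=\sigma^2+(k/n^2)^{2\beta_1}+\tau_k. \tag{5.1}$$
The sum decreases continuously from $\infty$ to $0$ as a function of $\tau_k$, so the root is unique. The term $j=0$ shows that $\tau_k\ge k^{-2\alpha}$.

If $k<256/\eta^2$ or $v_k>k$, set $\hat\theta=0$. Otherwise put
$$n_1=\lfloor n/3\rfloor,\qquad K=\lceil n^2/k\rceil,\qquad N=\lfloor\eta^2k/256\rfloor,\qquad\tau=C_0\tau_k.$$
By (2.1) we can choose $C_0$, depending only on $\eta$, so that
$$\sum_{j\in\mathcal J}\omega_{b_j}(Ns_j^2/\tau)\le\eta N/216. \tag{5.2}$$
Let $\Phi_j$ be the vector (2.2) with $(b,s)=(b_j,s_j)$. By (5.2) and monotonicity of the envelope, $\Phi_j$ is empty for $j>N+1$. Since $N+1\le n_1$, only observed inputs appear below.

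*Step 1 (Matching):* Divide $[0,1)$ into $K$ equal cells. A time $t\in(2n_1,3n_1]$ is *matched* if $X_{t-1}$ shares a cell with $X_{t'-1}$ for some $t'\in(n_1,2n_1]$. Let $\pi(t)$ be the first such $t'$. Let $\mathcal T$ consist of the first $N$ matched times, or of all of them if there are fewer. For $t\in\mathcal T$ put
$$Z_t=Y_t-Y_{\pi(t)}=\mu(X_t)+\zeta_t+\varepsilon_t,\qquad\zeta_t=\xi_t-Y_{\pi(t)}.$$

*Step 2 (Recursive Least Squares):* Let $\phi_t(y)$ be the vector obtained by stacking
$$\Phi_0(y),\qquad\Phi_j(X_{t-j})\ \ (j\ge2),\qquad\Phi_j(X_{\pi(t)-j})\ \ (j\in\mathcal J),$$
and write $\phi_t=\phi_t(X_t)$. With sums over $i\in\mathcal T$, $i<t$, define
$$\Sigma_t=I+\sum\phi_i\phi_i^T,\qquad\hat w_t=\Sigma_t^{-1}\sum Z_i\phi_i,\qquad H_t(y)=\phi_t(y)^T\Sigma_t^{-1}\phi_t(y).$$

*Step 3 (Cancellation):* Call $t\in\mathcal T$ *admissible* if the set $S_t=\{y:H_t(y)\le1\}$ has Lebesgue measure greater than $1/2$. Let $G_t$ be the indicator of admissibility and $T=\sum_tG_t$. Let $S$ be the set $S_t$ at the first admissible time. For admissible $t$ put
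$$\hat\zeta_t=\frac1{|S|}\int_S\hat w_t^T\phi_t(y)\,dy.$$
Because the same set $S$ is used at all times, $\hat\zeta_t$ predicts $\zeta_t$ up to an offset which does not change with $t$.

*Step 4 (Haar Estimate):* If $T<N/2$, set $\hat\theta=0$. Otherwise let
$$N_l(y)=\sum_tG_t\mathbf 1_{A_l(y)}(X_t),\qquad
\hat\mu_l(y)=\frac1{N_l(y)}\sum_tG_t\mathbf 1_{A_l(y)}(X_t)(Z_t-\hat\zeta_t).$$
Put $m=\lfloor\log_2(k/v_k)/(2\alpha+1)\rfloor$. Let $\hat m$ be the largest $l\le m$ for which both $N_l(0)$ and $N_l(x)$ exceed $\eta N2^{-l}/4$. The level $l=0$ always qualifies. The estimate is
$$\hat\theta(x)=\hat\mu_{\hat m}(x)-\hat\mu_{\hat m}(0). \tag{5.3}$$

## VI. Convergence Analysis

Let $\mathcal F_t$ be generated by $(X_i,\varepsilon_i)$, $i\le t$. Membership of $t$ in $\mathcal T$ is determined by $\mathcal F_{t-1}$. So are $\zeta_t$, $\phi_t(\cdot)$, $\hat w_t$, $H_t(\cdot)$, $G_t$ and $\hat\zeta_t$. We need two preliminary facts.

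*Lemma 2:* Let $B_t$ and $I_t$ be finitely many indicators, measurable with respect to $\mathcal F_{t-1}$ and $\mathcal F_t$, respectively. Suppose that $E(I_t\mid\mathcal F_{t-1})\ge p$ whenever $B_t=1$. Then, for $L>0$,
$$P\Big\{\sum B_t\ge L,\ \sum B_tI_t\le pL/2\Big\}\le e^{-pL/8}.$$

*Lemma 3 ([21]; see also [1]):* For arbitrary data,
$$\sum_{t\in\mathcal T}\frac{(Z_t-\hat w_t^T\phi_t)^2}{1+H_t(X_t)}=\min_w\Big\{\|w\|^2+\sum_{t\in\mathcal T}(Z_t-w^T\phi_t)^2\Big\}, \tag{6.1}$$
$$\prod_{t\in\mathcal T}(1+H_t(X_t))=\det\Big(I+\sum_{t\in\mathcal T}\phi_t\phi_t^T\Big). \tag{6.2}$$

The first theorem says that the algorithm does as well as if it had $k$ observations of a memoryless system with noise variance $v_k$.

*Theorem 1:* Under Assumptions 1–4, for every $1\le k\le n$,
$$E|\hat\theta(x)-\theta(x)|\le C(v_k/k)^\gamma.$$

*Proof of Theorem 1:* Since $|\theta(x)|\le1$ and $(v_k/k)^\gamma\ge k^{-\alpha}$, the claim is immediate if $k<256/\eta^2$ or $v_k>k$. In the remaining case $n_1\ge n/4$, $n\le K\le2n^2/k$ and $ck\le N\le k$.

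*1) There are enough admissible times.* Given the past, each input $X_{t'-1}$, $n_1<t'\le2n_1$, falls in a cell not visited by the earlier ones with probability at least $\eta/2$. By Lemma 2, these inputs occupy more than $\eta n_1/4$ cells, except with probability $e^{-cn}$. When they do, each $t\in(2n_1,3n_1]$ is matched with probability at least $p=\eta^2n_1/(4K)$, given $\mathcal F_{t-2}$. Since $pn_1/2\ge N$, Lemma 2 gives
$$P\{|\mathcal T|<N\}\le Ce^{-ck}.$$

By Hadamard's inequality, Lemma 1(i) and (5.2), the logarithm of (6.2) is at most $18\eta N/216=\eta N/12$. Thus the number of $t\in\mathcal T$ with $H_t(X_t)>1$ is at most $\eta N/(12\log2)<\eta N/8$. At an inadmissible $t\in\mathcal T$, this event has conditional probability at least $\eta/2$. By Lemma 2, the probability of $N/2$ or more inadmissible times is at most $e^{-\eta N/32}$. Hence
$$P\{T<N/2\}\le Ce^{-ck}. \tag{6.3}$$

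*2) The right side of (6.1) is small.* Apply Lemma 1(ii) to $\mu$ and to $s_j\lambda_j$, $j\ge2$, obtaining $w_j$ and $r_j$ for $j\in\mathcal J$. Then
$$Y_t=\mathrm{const}+\sum_{j\in\mathcal J}w_j^T\Phi_j(X_{t-j})+s_1\lambda_1(X_{t-1})+\varrho_t,$$
where
$$\varrho_t=\varepsilon_t+\sum_{j\in\mathcal J}\big(r_j(X_{t-j})-Er_j(X_0)\big).$$
The summands of $\varrho_t$ are independent and centered, so (5.2) gives $E\varrho_t^2\le\sigma^2+\tau$. Moreover, $\varrho_t$ does not involve $X_{t-1}$.

Let $w$ consist of the vectors $w_j$ followed by the vectors $-w_j$. Then $\|w\|^2\le\tau N$ and
$$|Z_t-w^T\phi_t|\le|\varrho_t|+|\varrho_{\pi(t)}|+s_1K^{-\beta_1}.$$
Let $I_{tt'}$ indicate that $X_{t-1}$ and $X_{t'-1}$ share a cell. Integrating first over $X_{t-1}$ gives $E(I_{tt'}\varrho_t^2)\le(M/K)E\varrho_t^2$. Integrating first over $X_{t'-1}$ gives the same bound for $E(I_{tt'}\varrho_{t'}^2)$. Summing over all $n_1^2$ pairs $(t,t')$ of Step 1, we obtain
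$$E\sum_{t\in\mathcal T}(\varrho_t^2+\varrho_{\pi(t)}^2)\le\frac{2Mn_1^2}{K}(\sigma^2+\tau).$$
Consequently, both sides of (6.1) have expectation at most $Ckv_k$.

*3) The system noise is cancelled.* Let $t$ be admissible and let $t_0$ be the first admissible time. The sets $S$ and $S_t$ have a common point $y'$. For $y\in S$ we have
$$\phi_t(y)-\phi_t(y')=\phi_{t_0}(y)-\phi_{t_0}(y').$$
This vector has length at most 2 in the norm defined by $\Sigma_{t_0}^{-1}$, and hence in the smaller norm defined by $\Sigma_t^{-1}$. Since $H_t(y')\le1$, it follows that $H_t\le9$ on $S$.

Put $\mu_S=|S|^{-1}\int_S\mu(y)\,dy$ and $e_t=\mu_S+\zeta_t-\hat\zeta_t$. Given $\mathcal F_{t-1}$, the $t$th term on the left of (6.1) has expectation at least
$$\frac\eta{10}\int_S\big(\mu(y)+\zeta_t-\hat w_t^T\phi_t(y)\big)^2dy\ \ge\ \frac\eta{20}\,e_t^2,$$
by Jensen's inequality and $|S|>1/2$. Therefore
$$E\sum_tG_te_t^2\le Ckv_k. \tag{6.4}$$

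*4) The Haar estimate.* At admissible times,
$$Z_t-\hat\zeta_t=\mu(X_t)-\mu_S+e_t+\varepsilon_t.$$
Work on the event $\mathcal A=\{T\ge N/2\}$ and put $\bar e=T^{-1}\sum G_te_t$. Fix $l\le m$ and $y\in\{0,x\}$. Write $I_t=\mathbf 1_{A_l(y)}(X_t)$ and $p=EI_t\le M2^{-l}$. When $N_l(y)>0$,
$$\big|\hat\mu_l(y)-\mu(y)+\mu_S-\bar e\big|\le2^{-l\alpha}+|U_l(y)|/N_l(y), \tag{6.5}$$
where $U_l(y)=\sum G_tI_t(e_t-\bar e+\varepsilon_t)$. Since $\sum G_t(e_t-\bar e)=0$,
$$U_l(y)=\sum_tG_t\big[(I_t-p)e_t+I_t\varepsilon_t\big]-\bar e\sum_tG_t(I_t-p).$$
Both sums have martingale differences as terms. By (6.4), their second moments are at most $Cpkv_k$ and $pN$, respectively. Also $E(\bar e^2\mathbf 1_{\mathcal A})\le Cv_k$. The Cauchy–Schwarz inequality now gives
$$E\big(|U_l(y)|\mathbf 1_{\mathcal A}\big)\le C(2^{-l}kv_k)^{1/2}.$$

The offset $\mu_S-\bar e$ in (6.5) cancels in (5.3). At $l=\hat m$ the denominators exceed $\eta N2^{-l}/4$. Thus the last term of (6.5) contributes to the error at most
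$$C\sum_{l\le m}(2^lv_k/k)^{1/2}\le C(2^mv_k/k)^{1/2}.$$

If $\hat m=l<m$, then level $l+1$ has failed to qualify. By Lemma 2,
$$P\{\mathcal A,\ \hat m=l\}\le2\exp(-\eta N2^{-l}/32)\le2\exp(-c2^{m-l}),$$
where we used $2^m\le k$, a consequence of $v_k\ge k^{-2\alpha}$. Hence $E(2^{-\alpha\hat m}\mathbf 1_{\mathcal A})\le C2^{-\alpha m}$. Together with (6.3), this yields
$$E|\hat\theta(x)-\theta(x)|\le C\big\{2^{-\alpha m}+(2^mv_k/k)^{1/2}+e^{-ck}\big\}.$$
The choice of $m$ completes the proof. □

## VII. Lower Bounds

We now show that part of the system noise cannot be removed by any method. Throughout this section the input is uniform and $\varepsilon_t$ is $N(0,\sigma^2)$. For $0<h\le x$ let
$$\Delta(y)=(h-|y-x|)_+^\alpha,\qquad B=(x-h,x+h),\qquad\Delta_t=\Delta(X_t),\qquad\boldsymbol\Delta=(\Delta_t)_{t=1}^n.$$
Then $\Delta\in\mathrm{Lip}(\alpha)$, $\Delta(x)-\Delta(0)=h^\alpha$ and $E\|\boldsymbol\Delta\|^2\le2nh^{2\alpha+1}$. The plan is to hide the addition of $\Delta$ to $\mu$ by a small change of unobserved quantities. The next lemma is a form of Le Cam's method [18].

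*Lemma 4:* Let $\mathcal X$ be a collection of inputs containing $X_1,\dots,X_n$. Let $W$ be a sequence of independent variables, independent of $\mathcal X$. Suppose that each of them is standard normal, or has density $\cos^2(\pi y/2)$ on $[-1,1]$, or is a sum of three independent variables uniform on $[-1/2,1/2]$.

Consider a possibly random system in the class with constant $\mu$. Suppose that its output vector is $F(W)$, where $F$ is a linear map depending on $\mathcal X$. There is an absolute constant $c_0\in(0,1)$ with the following property. If a finitely supported $\mathcal X$-measurable vector $z$ satisfies
$$P\{F(z)=\boldsymbol\Delta,\ \|z\|\le c_0\}\ge3/4,$$
then $R_n\ge h^\alpha/4$.

Random nuisance functions will be built from the tents $\Lambda_{li}(y)=(1-|2^ly-i|)_+$. The first assertion below is classical; compare [3].

*Lemma 5:* For $0<b<1$ there is $c_b>0$ such that
$$c_b\sum_{l\ge0}\sum_{i=0}^{2^l}2^{-lb}W_{li}\Lambda_{li} \tag{7.1}$$
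belongs to $\mathrm{Lip}(b)$ whenever all $|W_{li}|\le1$. For any $y\in[0,1)$ and $0<r\le1$, some tent with $2^{-l}>r/8$ satisfies $\Lambda_{li}(y)\ge1/2$ and vanishes outside $(y-r/2,y+r/2)$.

To *randomize* lag $j\in\{1,2\}$, we take the series (7.1) with $b=\beta_j$ and independent coefficients of density $\cos^2(\pi y/2)$. We let $\lambda_j$ be this series minus its integral, and add $s_j$ times the integral to $\mu$. Thus the uncentered series enters the output. Lags not mentioned in a construction have $\lambda_j=0$.

The size of $z$ will be governed by the gaps
$$D_t=\min\{|X_{t-1}-X_i|:0\le i<n,\ i\ne t-1\},\qquad1\le t\le n.$$

*Lemma 6:* For $r>0$,
$$P\{D_t\le r\}\le2nr,\qquad P\{X_t\in B,\ D_t\le r\}\le4hnr. \tag{7.2}$$
Let $n^{-2}\le d\le n^{-1}$. Let $\mathcal E$ be the event that no $1\le t\le n$ has both $X_t\in B$ and $|X_{t-1}-X_{t-2}|\le d$. Then $P(\mathcal E^c)\le4h$, and for $0<r_1\le d\le r_3$ and $r_2>0$,
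$$\sum_{t'\ne t}P\{\mathcal E,\ X_t\in B,\ D_t\le r_1,\ |X_{t-2}-X_{t'-2}|\le r_2,\ D_{t'}\le r_3\}\le Chn^3r_1r_2r_3. \tag{7.3}$$

We also use a result of Krahmer, Mendelson and Rauhut [12] on restricted isometries.

*Lemma 7 ([12]):* Let $\Psi$ consist of $J$ fixed rows of a circulant matrix of order $n'$, generated by iid bounded variables with mean zero and variance one. There is a constant $C$, depending only on their bound, such that the following holds if $J\ge Cq\log^4n'$. With probability at least $1-1/n'$,
$$\tfrac12J\|y\|^2\le\|\Psi y\|^2\le\tfrac32J\|y\|^2$$
for all vectors $y$ with at most $q$ nonzero entries.

*Theorem 2:* Under Assumptions 1–4, for all sufficiently large $n$ and uniformly in $\sigma\in[0,1]$, we have $R_n\ge c\,\Omega^\gamma$ for each of the following values of $\Omega$.

(a) $\Omega=\sigma^2/n+n^{-1-2\alpha}$.

(b) For $\beta_1<1$,
$$\Omega=\begin{cases}n^{-1-2\beta_1},&\beta_1<1/2,\\ (n^2\log n)^{-1},&\beta_1=1/2,\\ \sigma^{2-1/\beta_1}n^{-2}+n^{-2\beta_1(2\alpha+1)/(\beta_1+\alpha)},&\beta_1>1/2.\end{cases}$$

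(c) $\Omega=n^{-2\beta_1(2\beta_2+1)/(\beta_1+\beta_2)}$, provided that $s_2>0$, $\beta_2<1$, and either $\beta_1>1/2$ or $\beta_1=\beta_2=1/2$.

(d) $\Omega=s_{26n}^2$.

(e) $\Omega=n^{-2\beta_1(2\nu+1)/(\beta_1+\nu)}(\log n)^{-8}$, provided that $1/2<\beta_1<\nu<1$ and $\inf_j j^{\nu+1/2}s_j>0$.

*Proof of Theorem 2:* Each summand of $\Omega$ may be treated separately. We take $h^{2\alpha+1}$ equal to a small constant times that summand and verify the condition of Lemma 4. Note that $h\to0$ uniformly in $\sigma$.

*(a)* Take a memoryless system, so that $F(W)=\sigma W$. If $\sigma>0$, then $z=\boldsymbol\Delta/\sigma$ satisfies $E\|z\|^2\le2nh^{2\alpha+1}/\sigma^2$, which gives the first summand. For the second take $z=0$ and use $P\{\boldsymbol\Delta\ne0\}\le2nh$.

*(b)* Randomize lag 1. Lemma 5, with $y=X_{t-1}$ and $r=D_t$, provides a coefficient which enters $Y_t$ and no other observed output. We call it the *private coefficient* of $t$. Changing $Y_t$ by $\delta$ through this coefficient adds at most
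$$C\delta^2D_t^{-2\beta_1} \tag{7.4}$$
to $\|z\|^2$. Using the measurement noise instead adds $\delta^2/\sigma^2$. Choose the cheaper option for each $t$, with $\delta=\Delta_t$.

Put $u_0=\min(1,h^{2\alpha}/\sigma^2)$, with $u_0=1$ if $\sigma=0$. Subadditivity of $\min(1,\cdot)$ and (7.2) give
$$\begin{aligned}E\min(1,\|z\|^2)&\le C\sum_t\int_0^{u_0}P\{X_t\in B,\ h^{2\alpha}D_t^{-2\beta_1}>u\}\,du\\&\le Cnh\int_0^{u_0}\min\big\{1,\ n(h^{2\alpha}/u)^{1/(2\beta_1)}\big\}\,du.\end{aligned}$$
For $\beta_1<1/2$ this is at most $Cn^{1+2\beta_1}h^{2\alpha+1}$. For $\beta_1=1/2$ it is at most $Cn^2h^{2\alpha+1}\log(e/h)$. For $\beta_1>1/2$ it is at most
$$Cn^2h^{1+\alpha/\beta_1}u_0^{1-1/(2\beta_1)}=Cn^2\min\{h^{1+\alpha/\beta_1},\ h^{2\alpha+1}\sigma^{1/\beta_1-2}\}.$$
In each case our choice of $h$ makes the bound as small as required, and Markov's inequality applies.

*(c)* Randomize lags 1 and 2. With $\nu=\beta_2$, put
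$$k_*=n^{2\beta_1/(\beta_1+\nu)},\qquad d=k_*/n^2,\qquad\rho=d^{\beta_1}=k_*^{-\nu}. \tag{7.5}$$
Then $\Omega=\rho^2/k_*$. Call $t$ *tight* if $D_t\le d$, and *loose* otherwise. For tight $t$, let $D_t'$ be the minimum of $1/k_*$ and the distances $|X_{t-2}-X_{t'-2}|$ over all other tight $t'$.

For each tight $t$ with $X_t\in B$, we produce the change $\Delta_t$ as follows. If $D_t^{-2\beta_1}\le(D_t')^{-2\beta_2}$, we use the private coefficient. Otherwise we use the lag-2 tent given by Lemma 5 for $y=X_{t-2}$ and $r=D_t'$, which adds at most $C\Delta_t^2(D_t')^{-2\beta_2}$ to $\|z\|^2$.

These lag-2 tents have disjoint supports and affect no other tight time. The tent of $t$ can affect a loose $t'$ only if $|X_{t'-2}-X_{t-2}|\le1/k_*$, and then changes $Y_{t'}$ by at most $2\Delta_t$. We finish by using the private coefficient of every loose time to give its output the required total change. Thus $F(z)=\boldsymbol\Delta$. Since a loose time is affected by at most one lag-2 tent, (7.4) yields $\|z\|^2\le Ch^{2\alpha}(Q_1+Q_2+Q_3)$, where
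$$\begin{aligned}Q_1&=\sum_{t\text{ loose}}\mathbf 1_B(X_t)D_t^{-2\beta_1},\\
Q_2&=\sum_{t\text{ tight}}\mathbf 1_B(X_t)\min\{D_t^{-2\beta_1},(D_t')^{-2\beta_2}\},\\
Q_3&=\sum_{t\text{ tight}}\ \sum_{t'\text{ loose}}\mathbf 1_B(X_t)\,\mathbf 1\{|X_{t-2}-X_{t'-2}|\le1/k_*\}\,D_{t'}^{-2\beta_1}.\end{aligned}$$
We claim that
$$E(Q_i\mathbf 1_{\mathcal E})\le Chk_*\rho^{-2},\qquad i=1,2,3. \tag{7.6}$$

For $\beta_1>1/2$ use the inequality
$$D^{-2\beta_1}\mathbf 1\{D>d\}\le2\beta_1\int_d^\infty r^{-2\beta_1-1}\mathbf 1\{D\le r\}\,dr. \tag{7.7}$$
With (7.2) it gives $EQ_1\le Chn^2d^{1-2\beta_1}$. With (7.3), for $r_1=d$ and $r_2=1/k_*$, it gives $E(Q_3\mathbf 1_{\mathcal E})\le Chn^4d^{2-2\beta_1}/k_*$. Both bounds equal $Chk_*\rho^{-2}$. If $\beta_1=\beta_2=1/2$, then $k_*=\rho^{-2}=n$ and $D_t^{-1}\le n$ at loose times. This directly gives $EQ_1+EQ_3\le Chn^2$, as required.

The $t$th summand of $Q_2$ is nonzero with probability at most $4hnd$. If it exceeds $u\rho^{-2}$ with $u>1$, then
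$$D_t<du^{-1/(2\beta_1)},\qquad D_t'<k_*^{-1}u^{-1/(2\beta_2)}.$$
By (7.3) with $r_3=d$, the probability that this happens on $\mathcal E$ is at most $Chnd\,u^{-1/(2\beta_1)-1/(2\beta_2)}$. This is integrable over $u>1$ because $\beta_1,\beta_2<1$. Integration and summation over $t$ complete the proof of (7.6).

Hence $E(\|z\|^2\mathbf 1_{\mathcal E})\le Ch^{2\alpha+1}/\Omega$. Since $P(\mathcal E^c)\to0$, Lemma 4 applies.

*(d)* Here we make the unobserved past of the input act as a white noise. Let $\kappa=s_{26n}>0$, and let $L$ be the power of two with $n\le L<2n$. Take a Golay pair [7] of length $L$. These are sequences $p,p'$ with values $\pm1$ on $\{0,\dots,L-1\}$, and zero elsewhere, such that
$$\sum_u(p_{t-u}p_{t'-u}+p'_{t-u}p'_{t'-u})=2L\,\mathbf 1\{t=t'\}. \tag{7.8}$$
For $j=2iL+l$, with $1\le i\le6$ and $0\le l<L$, set
$$s_j\lambda_j(y)=\begin{cases}\kappa p_l\,(y-1/2),&i\le3,\\ \kappa p'_l\,(y-1/2),&i\ge4.\end{cases}$$
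Since $j<26n$, Assumption 2 holds. We have $\xi_t=\kappa\sum_u(p_{t-u}V_u+p'_{t-u}V'_u)$, where
$$V_u=\sum_{i=1}^3(X_{u-2iL}-\tfrac12),\qquad V'_u=\sum_{i=4}^6(X_{u-2iL}-\tfrac12),\qquad-L<u\le L.$$
These variables are formed from distinct inputs with negative indices. They can therefore serve as coordinates of $W$, with $\mathcal X=(X_1,\dots,X_n)$. Shift them by
$$z_u=\frac1{2L\kappa}\sum_tp_{t-u}\Delta_t,\qquad z'_u=\frac1{2L\kappa}\sum_tp'_{t-u}\Delta_t.$$
By (7.8), the output changes by exactly $\boldsymbol\Delta$, and the squared norm of the shift is $\|\boldsymbol\Delta\|^2/(2L\kappa^2)$. Its expectation is at most $h^{2\alpha+1}/\kappa^2$, which proves (d).

*(e)* Use (7.5) with the present $\nu$, and define tight and loose times and $Q_1$ as before. Let $q=\lceil20k_*\rceil$ and $J=\lceil Cq\log^4n\rceil$, with $C$ large. Since $\beta_1<\nu$, we have $J\le n$ for large $n$. Randomize lag 1, and for $J<j\le2J$ set
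$$s_j\lambda_j(y)=\kappa W_j(y-1/2),\qquad\kappa=s_{2J},$$
with $W_j$ of density $\cos^2(\pi y/2)$. Let $\mathcal X$ contain all inputs.

Let $\Gamma$ be the $n\times J$ matrix with entries $X_{t-j}-1/2$. Its transpose is a submatrix of a circulant of order $n+J-1$. By Lemma 7, with probability at least $1-1/n$, every submatrix $\Gamma_{\mathcal S}$ formed by at most $q$ rows satisfies
$$(J/24)\,I\preceq\Gamma_{\mathcal S}\Gamma_{\mathcal S}^T\preceq(J/8)\,I.$$
By (7.2), the set $\mathcal B$ of tight times has at most $q$ elements with probability at least $9/10$.

On these two events put $y=\Gamma_{\mathcal B}^T(\Gamma_{\mathcal B}\Gamma_{\mathcal B}^T)^{-1}\boldsymbol\Delta_{\mathcal B}$, so that $\|y\|^2\le24\|\boldsymbol\Delta_{\mathcal B}\|^2/J$. Shifting $(W_j)$ by $y/\kappa$ produces the required changes at tight times. We correct the loose times by their private coefficients.

To bound this correction, order the loose times by increasing $D_t$ and cut them into consecutive blocks of size $q$, the last possibly shorter. Each block $\mathcal S$ has $\|\Gamma_{\mathcal S}y\|^2\le3\|\boldsymbol\Delta_{\mathcal B}\|^2$. On the first block, $D_t^{-2\beta_1}\le\rho^{-2}$. On each later block, $D_t^{-2\beta_1}$ is at most its average over the preceding block. Therefore
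$$\|z\|^2\le Ch^{2\alpha}Q_1+C\|\boldsymbol\Delta_{\mathcal B}\|^2\Big(\frac1{J\kappa^2}+\rho^{-2}+\frac1q\sum_{t\text{ loose}}D_t^{-2\beta_1}\Big).$$
By (7.2) and (7.7),
$$EQ_1\le Chk_*\rho^{-2},\qquad E\|\boldsymbol\Delta_{\mathcal B}\|^2\le Ck_*h^{2\alpha+1},\qquad E\sum_{t\text{ loose}}D_t^{-2\beta_1}\le Ck_*\rho^{-2}.$$
Also $1/(J\kappa^2)\le CJ^{2\nu}\le C\rho^{-2}\log^8n$. Apply Markov's inequality to the three random quantities, each with failure probability $1/30$. For large $n$, with probability at least $3/4$, we then have $F(z)=\boldsymbol\Delta$ and
$$\|z\|^2\le Ch^{2\alpha+1}k_*\rho^{-2}\log^8n=Ch^{2\alpha+1}/\Omega.$$
Lemma 4 completes the proof. □

## VIII. Convergence Rates

We distinguish two types of dynamics and attach an exponent $\nu$ to each.

- *Fast decay:* $\sum_js_j^{2/(2\beta_2+1)}<\infty$. We put $\nu=\min(\alpha,\beta_2)$ if $s_2>0$, and $\nu=\alpha$ if $s_2=0$. This includes finite memory and exponential decay.
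- *Slow decay:* $cj^{-a}\le s_j\le Cj^{-a}$ with $1/2<a<\beta_2+1/2$. We put $\nu=\min(\alpha,a-1/2)$.

Define
$$r_n=\begin{cases}\left(\dfrac{\sigma^2}{n}+n^{-1-2\min(\beta_1,\nu)}\right)^{\gamma},&\beta_1\le1/2\ \text{ or }\ \beta_1\ge\nu,\\[3mm]\left(\dfrac{\sigma^2}{n}+\dfrac{\sigma^{2-1/\beta_1}}{n^2}+n^{-2\beta_1(2\nu+1)/(\beta_1+\nu)}\right)^{\gamma},&1/2<\beta_1<\nu.\end{cases} \tag{8.1}$$
The following is the main result of the paper.

*Theorem 3:* Let Assumptions 1–4 hold, with fast or slow decay. For all sufficiently large $n$, uniformly in $\sigma\in[0,1]$,
$$c\,r_n(\log n)^{-3}\le R_n\le C\,r_n.$$
The logarithmic factor can be omitted except possibly in two cases:

1. $\beta_1=1/2<\nu$;
2. the decay is slow and $1/2<\beta_1<\nu<\alpha$.

The upper bound is attained by the algorithm of Section V.

*Remark 8.1:* For fixed $\sigma>0$ we recover the classical rate $n^{-\alpha/(2\alpha+1)}$. In the first line of (8.1), the quantity $\operatorname{var}\xi_t$ of [14] is in effect replaced by $n^{-2\min(\beta_1,\nu)}$. A memory decaying as $j^{-a}$ acts like a nuisance nonlinearity of smoothness $a-1/2$.

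*Remark 8.2:* In Example 1 with exponential decay, the optimal rate is $(\sigma^2/n)^\gamma+n^{-\alpha}$, as for a memoryless system. In Example 2 with slow decay, the additional term $n^{-2a\gamma}$ appears. These rates are optimal within the two examples themselves, because parts (a) and (d) of Theorem 2 use only memoryless and parallel systems. In Example 3 with $\sigma=0$ and $1/2<\beta_1<\alpha$, the optimal rate is
$$n^{-2\alpha\beta_1/(\alpha+\beta_1)}.$$
Its exponent is the harmonic mean of $\alpha$ and $\beta_1$.

*Remark 8.3:* The origin of the second regime is seen from the identity
$$\frac{2\beta_1(2\nu+1)}{\beta_1+\nu}-(2\beta_1+1)=\frac{(2\beta_1-1)(\nu-\beta_1)}{\beta_1+\nu}.$$
Halving the matching cells halves the number of pairs and divides their squared mismatch by $2^{2\beta_1}$. This pays when $\beta_1>1/2$, as long as enough pairs remain to learn the rest of the system. A second, equally rough nuisance nonlinearity removes the gain.

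*Proof of Theorem 3:* We first show that $\tau_k\le Ck^{-2\nu}$. In (5.1), the term $j=0$ is at most $(k/\tau_k)^{1/(2\alpha+1)}$. The sum over $j\ge2$ vanishes if $s_2=0$, and is at most $C(k/\tau_k)^{1/(2\beta_2+1)}$ under fast decay. Under slow decay, with $J=(k/\tau_k)^{1/(2a)}$, it is at most
$$C\int_0^\infty\min\{(J/y)^{2a},\ (J/y)^{2a/(2\beta_2+1)}\}\,dy\le CJ.$$
One of the two parts is at least $k/2$, and the claim follows.

In the first line of (8.1), apply Theorem 1 with $k=n$. In the second, take $k_*$ from (7.5) and
$$k=\big\lceil\min\{n,\ \max(k_*,\ n^2\sigma^{1/\beta_1})\}\big\rceil.$$
Since $k\ge k_*$, we have $k^{-2\nu}\le(k/n^2)^{2\beta_1}$. Hence
$$v_k/k\le C\big(\sigma^2/k+k^{2\beta_1-1}n^{-4\beta_1}\big).$$
The first term in parentheses is at most $\sigma^2/n+\sigma^{2-1/\beta_1}/n^2$. The second is increasing in $k$, and so is at most $C(k_*^{-2\nu-1}+\sigma^{2-1/\beta_1}/n^2)$. This proves the upper bound.

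For the lower bound, the term $\sigma^2/n$ is covered by Theorem 2(a). Consider the other term in the first line of (8.1). If $\beta_1<\nu$, it follows from (b), with a logarithmic loss only when $\beta_1=1/2$. If $\beta_1\ge\nu$, there are three possibilities:

- If $\nu=\alpha$, use (a).
- If the decay is slow and $\nu=a-1/2$, use (d).
- If $\nu=\beta_2<\alpha$, then $\beta_1=\beta_2$. Use (b) when $\beta_1<1/2$ and (c) otherwise.

In the second line of (8.1), the middle term follows from (b). The last term follows from (b) if $\nu=\alpha$, from (c) if $\nu<\alpha$ and the decay is fast, and from (e) if $\nu<\alpha$ and the decay is slow. Since $8\gamma<3$, the logarithmic losses are as stated. □

## IX. Concluding Remarks

For composite systems with Lipschitz nuisance nonlinearities, most of the system noise can be predicted from past observations and removed before the Haar estimate is formed. What remains comes from details of the nuisance functions finer than the sample can resolve, and from lags too distant to be learned. Theorem 3 quantifies both effects.

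We have not removed the logarithmic gaps in the two cases listed in Theorem 3. Envelopes of neither decay type are covered by Theorems 1 and 2, but the bounds need not match. The algorithm also uses the parameters of the class, and a data-driven choice of $k$, $\tau$ and $m$ remains to be studied. Finally, exponents greater than one would require smoother wavelets and the matching of more than two observations at a time.

## Appendix

*Proof of Lemma 1:* Let $l_0$ be the largest level retained in (2.2), with $l_0=-1$ if $u<1$. Put $a_l=u2^{-l(2b+1)}$, so that $a_l\le8^{l_0+1-l}$ for $0\le l\le l_0$. Since $\sum_i\psi_{li}^2=2^l$, concavity of the logarithm bounds the sum in (i), for $u\ge1$, by
$$\sum_{l=0}^{l_0}2^l\log(1+a_l)\le2^{l_0}\log9\sum_{i\ge0}(i+1)2^{-i}\le9\cdot2^{l_0}\le9\,\omega_b(u).$$
For $u<1$ the sum is empty.

For (ii), take the Haar expansion of $sg$ up to level $l_0$. Its coefficients at level $l$ are at most $s2^{-l(b+1/2)}$ in absolute value. Hence each of the $2^{l_0+1}-1$ entries of $w$ has square at most $\tau$. The remainder is the difference between $sg$ and its averages over dyadic intervals of length $2^{-l_0-1}$. Thus $Nr^2\le\tau u2^{-2b(l_0+1)}$, and it remains to note that $2^{l_0+1}\ge\max(1,u^{1/(2b+1)})$. □

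*Proof of Lemma 2:* On $\{B_t=1\}$ we have $E(e^{-I_t}\mid\mathcal F_{t-1})\le\exp\{-(1-e^{-1})p\}$. Therefore
$$E\exp\Big\{\sum_tB_t\big[(1-e^{-1})p-I_t\big]\Big\}\le1.$$
On the event in question, the exponent is at least $(1/2-e^{-1})pL\ge pL/8$. Markov's inequality gives the result. □

*Proof of Lemma 4:* For each of the three densities $g$, the function $\sqrt g$ is absolutely continuous with a square integrable derivative. Hence
$$\int\big(\sqrt{g(y)}-\sqrt{g(y-\delta)}\big)^2dy\le C\delta^2.$$
The squared Hellinger distance is subadditive over independent coordinates. So the total variation distance between $W$ and $W+z$ is at most $C\|z\|$, with an absolute constant. Choose $c_0$ with $Cc_0\le1/4$.

Compare the given system with the one obtained by adding $\Delta$ to $\mu$. Both lie in the class, and their values of $\theta(x)$ are $0$ and $h^\alpha$. On the event in the lemma, their outputs are $F(W)$ and $F(W+z)$. Conditioning on $\mathcal X$ shows that the two laws of the data are at total variation distance at most $1/4+1/4$. The two risks of any estimate therefore sum to at least $h^\alpha/2$. □

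*Proof of Lemma 5:* The function $\sum_iW_{li}\Lambda_{li}$ is piecewise linear, is bounded by 1, and has slopes at most $2^{l+1}$ in absolute value. The first assertion follows from
$$\sum_{l\ge0}2^{-lb}\min(2,\ 2^{l+1}\delta)\le C\delta^b,\qquad0<b<1.$$
For the second, choose $l$ with $r/8<2^{-l}\le r/4$ and let $i$ be an integer nearest to $2^ly$. The tent is at least $1/2$ at $y$, and its support lies within distance $\frac32\,2^{-l}<r/2$ of $y$. □

*Proof of Lemma 6:* To obtain (7.2), condition on all inputs except $X_{t-1}$. A union bound gives $P(\mathcal E^c)\le n\cdot2h\cdot2d\le4h$.

The event in (7.3) implies that there are indices $i\notin\{t-1,t-2\}$ and $i'\ne t'-1$ with the following property. The inputs at the ends of the edges
$$e_1=\{t-1,\ i\},\qquad e_2=\{t-2,\ t'-2\},\qquad e_3=\{t'-1,\ i'\}$$
differ by at most $r_1$, $r_2$, $r_3$, respectively. The value $i=t-2$ is excluded by $\mathcal E$, and hence $e_1\ne e_2$.

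Suppose that $e_3$ has an endpoint outside $e_1\cup e_2$. Then the three edges form a forest. Integrate successively over leaves other than $t$, and finally over $X_t$. This bounds the probability by $16hr_1r_2r_3$. There are at most $n^3$ triples $(t',i,i')$.

Otherwise $t'-1\in\{i,t-2\}$ and $i'\in e_1\cup e_2$, which leaves at most $8n$ triples. Ignoring $e_3$ bounds the probability for each of them by $8hr_1r_2$. Since $n^2r_3\ge1$, these terms also sum to at most $Chn^3r_1r_2r_3$. □
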